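# The cost of a Fourier frequency in quantum neural networks with re-uploaded amplitude embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier analysis gives angle-embedded Variational Quantum Circuit (VQC) models a simple rule: each upload of the data adds one unit of frequency. Here we find the corresponding rule for amplitude embedding. For $d$ uniformly distributed features, expressing the Fourier mode of integer frequency $\omega$ takes $\tilde\Theta(\sqrt d\,\|\omega\|_2)$ uploads on the symmetric domain, and $\tilde\Theta(\sqrt d\,\|\omega\|_2+|\sum_i\omega_i|^{3/2})$ uploads on the non-negative domain. These laws hold up to a frequency cutoff of order $d$, within logarithmic factors, beyond which no number of uploads suffices. The term with exponent $3/2$ is the price of recovering the norm that the embedding discards. At non-integer frequencies we determine the limiting optimal mean squared error exactly. With $d^\alpha$ uploads it is an infinite staircase in $\alpha$, whose jumps lie at the query exponents $2/3,5/7,11/15,\dots$ of the $k$-distinctness problems. All lower bounds allow arbitrary variational layers, ancillas and bounded observables.

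## I. Introduction

Fourier analysis is one of the main tools for describing what a Quantum Machine Learning model can express. When features enter as Pauli rotation angles and are re-uploaded $L$ times [1], the available frequencies are those with $\|\omega\|_\infty\le L$ [2]. In Ref. [3], lower bounds were derived on how often an input must be repeated to match a target function. In Ref. [4], the variance of a Fourier coefficient was related to the redundancy of its frequency. In Ref. [5], the largest attainable coefficient was computed for parallel angle encodings.

Much less is known for amplitude embedding, which stores $d$ features in $\log_2d$ qubits. In Ref. [6], the averaged encoded states were shown to concentrate. Kang, Sevior and Usman [7] began the Fourier analysis of this embedding with circuits that upload the data once. They computed the mean and variance of each coefficient under a 2-design, and compared the decay against the $L_1$ and $L_2$ norms of the frequency. They found that the feature domain matters, since a traceless observable has no zero-frequency component on a symmetric domain. They also observed numerically that non-integer frequencies can be modulated, though only weakly.

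This leaves open the counterpart of the re-uploading rule. *How many times must the data be amplitude-embedded before a given frequency can be expressed, and how does the answer depend on the domain?* We answer this up to logarithmic factors. On the non-negative domain the cost is not determined by any $L_p$ norm of the frequency. It also involves the signed sum $\sum_i\omega_i$, which can make this domain more expensive than the symmetric one by a factor of almost $\sqrt d$.

The closest techniques come from quantum query complexity. Belovs found the $k$-distinctness exponents [8] and recently proved them optimal [9]. Our lower bounds use a level-by-level counting recursion of the kind found there and in compressed-oracle arguments [10,11]. We apply it to real inputs through the Jacobi matrix of their distribution, a representation familiar from chain mappings of open systems [12]. In Ref. [13], moment-matching lower bounds for property testing were obtained by approximating a one-coordinate marginal by a polynomial. We follow the same strategy, with a different approximation theorem (Lemma 2). For the upper bounds, we use the fact that a product state can be much cheaper to reflect about than to prepare, as does the power-sum estimator of Ref. [14]. The worst-case bounds of that estimator are at least $d^{3/4}$ at the precision needed here, which is above every step of our staircase. To our knowledge, the cost law, the cost of recovering the norm and the exact error staircase are all new.

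The paper is organized as follows. Section II defines the model. Section III A treats the discarded norm, Section III B gives the cost of an integer frequency, and Section III C treats non-integer frequencies. Section IV discusses the scope of the results. All proofs are in Appendix A.

## II. Preliminaries

### A. VQC models with re-uploaded amplitude embedding

For $x\in\mathbb R^d\setminus\{0\}$, write $u=x/\|x\|$ and $|x\rangle=\sum_{i=1}^du_i|i\rangle$, where $\|\cdot\|$ is the Euclidean norm. We add a blank level $|\varnothing\rangle$ to the data register. One *upload* is one use, possibly controlled, of the gate

$$\mathcal A(x)=\mathbb 1-\big(|\varnothing\rangle-|x\rangle\big)\big(\langle\varnothing|-\langle x|\big),\tag{1}$$

which exchanges $|\varnothing\rangle$ and $|x\rangle$. This gate is itself a loader for $|x\rangle$, and any other loader implements it with one controlled call and one controlled inverse call. Counting uploads is therefore equivalent, within a factor of two, to counting calls to a black-box loader.

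An *$L$-upload model* is a function

$$f(x)=\langle0|U(x)^\dagger O\,U(x)|0\rangle,\qquad U(x)=W_L\mathcal A(x)\cdots W_1\mathcal A(x)W_0.\tag{2}$$

The $W_l$ are arbitrary input-independent unitaries on the data register and finitely many ancillas, and $\|O\|\le1$. We allow $O$ to be non-Hermitian, so that a cosine and a sine can be read out together. The circuits of Ref. [7] have $L=1$.

By deferred measurement, Eq. (2) includes the mean output of every algorithm that makes at most $L$ uploads and returns a complex number of modulus at most one.

### B. Fourier coefficients and approximation error

The input is uniform on the *non-negative domain* $[0,2\pi]^d$ or on the *symmetric domain* $[-\pi,\pi]^d$. Let $x_{\max}$ be $2\pi$ or $\pi$, respectively. For $\omega\in\mathbb R^d$ define

$$c_\omega=\mathbb E\big[f(x)e^{i\omega\cdot x}\big],\qquad \mathcal E_L(\omega)=\inf_f\,\mathbb E\big|f(x)-e^{-i\omega\cdot x}\big|^2,\tag{3}$$

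where the infimum is over $L$-upload models. The mean squared error of a given model equals $1-2\operatorname{Re}c_\omega+\mathbb E|f|^2$. The zero model has error $1$.

We set

$$\sigma=\begin{cases}\sum_i\omega_i&\text{on the non-negative domain,}\\0&\text{on the symmetric domain,}\end{cases}\qquad M=\|\omega\|+|\sigma|.\tag{4}$$

The phase $\omega\cdot x$ has mean $\pi\sigma$ and standard deviation $\pi\|\omega\|/\sqrt3$. In particular, $\mathbb E(\omega\cdot x)^2\le\pi^2M^2$.

Throughout, $d$ is large. The letters $C,c$ denote positive absolute constants that may change between occurrences, and a tilde on $O$ or $\Theta$ hides a power of $\log d$.

## III. Results

### A. The norm discarded by the embedding

A model sees only the direction $u$, whereas the target phase is $\|x\|\,(\omega\cdot u)$. Part of the norm is lost permanently, and this imposes a cutoff.

**Theorem 1** (Frequency cutoff). *On either domain, for every $L$ and every non-zero $\omega\in\mathbb R^d$,*

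$$|c_\omega|^2\le\frac{Cd}{M}\,\mathbb E|f|^2,\qquad\text{and hence}\qquad\mathcal E_L(\omega)\ge1-\frac{Cd}M.\tag{5}$$

The proof is in Appendix A3.

Below the cutoff, the norm can be inferred from the direction. Concentration gives relative precision about $d^{-1/2}$ for free, and the largest amplitude would give about $1/d$. The next theorem prices the range in between. Probabilities are over both the input and the measurements.

**Theorem 2** (Cost of recovering the norm). *There is an absolute constant $C$ with the following properties.*

*(a) On either domain, if $C\log d/d\le\epsilon\le d^{-1/2}$, then $\tilde O(\epsilon^{-3/2})$ uploads suffice to estimate $\|x\|$ to relative error $\epsilon$ with probability $1-O(1/d)$.*

*(b) On the non-negative domain, if $1/d\le\epsilon\le d^{-1/2}\log^{-C}d$, then doing so with probability $2/3$ requires at least $\epsilon^{-3/2}\log^{-C}d$ uploads.*

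Apart from logarithms, the cost does not depend on the dimension. For comparison, finding the largest amplitude to this precision by coherent tomography uses $\tilde O(d/\epsilon)$ uploads [15].

The exponent can be understood as follows. About $d\delta$ features lie within $\delta$ of the upper edge of the domain. Counting them up to their statistical fluctuation locates the edge to precision $\epsilon=\sqrt{\delta/d}$. Resolving this layer once costs $\sqrt d/\delta$ uploads, and our count needs only $(d\delta)^{1/4}$ such operations. The product is $\epsilon^{-3/2}$.

### B. Upload cost of integer frequencies

We now state the main result.

**Theorem 3** (Cost of a frequency). *On either domain, let $\omega\in\mathbb Z^d\setminus\{0\}$ and*

$$\Lambda(\omega)=\sqrt d\,\|\omega\|+|\sigma|^{3/2}.\tag{6}$$

*There is an absolute constant $C$ such that the following hold uniformly in $\omega$.*

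*(a) If $L\le\Lambda(\omega)\log^{-C}d$, then every $L$-upload model has $|c_\omega|=O(1/\log d)$. Hence $\mathcal E_L(\omega)=1-O(1/\log d)$.*

*(b) If $L\ge\Lambda(\omega)\log^{C}d$ and $M\le d/\log^2d$, then $\mathcal E_L(\omega)=O(1/\log d)$.*

The proof is in Appendix A5.

The error thus falls from almost one to almost zero within a polylogarithmic window around $\Lambda(\omega)$. By Theorem 1, the condition on $M$ is necessary up to logarithms.

The first term of Eq. (6) is the cost of measuring $\omega\cdot u$, and it follows from familiar arguments. The second term arises because an error in the norm is multiplied by the mean phase $\pi\sigma$. Part (a) shows that no circuit avoids this cost, whether or not it explicitly estimates the norm.

As an example, let $\omega$ have $m\approx d/\log^3d$ entries equal to one and all other entries zero. Its cost is $\tilde\Theta(d^{3/2})$ on the non-negative domain and $\tilde\Theta(d)$ on the symmetric domain. Reversing half of the signs preserves every $L_p$ norm of $\omega$, yet it lowers the cost on the non-negative domain to $\tilde\Theta(d)$.

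### C. Error staircase at non-integer frequencies

The discarded norm begins to matter when $|\sigma|$ is of order $\sqrt d$. An integer frequency of this kind has $\|\omega\|\ge|\sigma|^{1/2}$, so it already costs about $d^{3/4}$ uploads. A non-integer frequency can have the same sum with bounded norm, and this exposes a finer structure. Define

$$\alpha_r=\frac34-\frac1{4(2^r-1)},\qquad r=1,2,\dots\tag{7}$$

For $r\ge2$ this is the quantum query exponent of $r$-distinctness [8,9].

**Theorem 4** (Exact error staircase). *Fix $r\ge1$ and $\alpha_r<\alpha<\alpha_{r+1}$. On the non-negative domain, consider frequencies $\omega\in\mathbb R^d$ with $\|\omega\|=O(1)$ and $\sigma/\sqrt d\to\mu$. Then*

$$\lim_{d\to\infty}\mathcal E_{\lfloor d^\alpha\rfloor}(\omega)=1-\exp\!\left(-\frac{\pi^2\mu^2}{4r(r+1)}\right).\tag{8}$$

The proof is in Appendix A6.

Since the error is non-increasing in $L$, the limit is zero for $\alpha\ge3/4$. For $\omega=2(1,\dots,1)/\sqrt d$, the first steps are as follows.

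| Exponent $\alpha$ | $(\frac12,\frac23)$ | $(\frac23,\frac57)$ | $(\frac57,\frac{11}{15})$ | $(\frac{11}{15},\frac{23}{31})$ | $\ge\frac34$ |
|---|---|---|---|---|---|
| Limiting error | 0.99 | 0.81 | 0.56 | 0.39 | 0 |

Within one step, polynomially many additional uploads bring no improvement in the limit. On the symmetric domain, the same frequency has vanishing error for every $\alpha>1/2$, because the proof of Theorem 3(b) does not use integrality.

The mechanism is that a model on step $r$ can resolve the fluctuations of the first $2r$ moments of the amplitudes, but nothing beyond them. These moments carry Fisher information $\sum_{a=1}^{2r}(2a+1)=4r(r+1)$ per feature about the scale. The remaining Gaussian uncertainty in the norm dephases the mode and gives Eq. (8).

## IV. Discussion

We have determined, up to logarithmic factors, how many amplitude embeddings each integer frequency requires. Even the lowest non-zero frequencies need about $\sqrt d$ uploads, which is exponential in the number of data qubits.

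The choice of domain also plays a different role than it does for a single upload. At zero frequency with a traceless observable, the non-negative domain is preferable [7]. At non-zero integer frequencies it is never cheaper, up to logarithms, and it can be polynomially more expensive. Centering the features changes the target only by a constant phase and removes the term $|\sigma|^{3/2}$. Supplying $\|x\|$ as a separate classical input removes both this term and the cutoff.

These are statements about noiseless expressivity, and only uploads are counted. Our constructions use at least $d$ ancilla qubits, and we do not claim that training would find them. The lower bounds treat the loader as a black box, so they do not cover models that exploit the gates of a particular state-preparation circuit. We have not optimized the logarithms, and the behaviour exactly at the jumps $\alpha=\alpha_r$ remains open.

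## Appendix A: Proofs

### 1. Lemmas for the lower bounds

Call a probability measure $\nu$ on $[0,1]$ *admissible* if it has a $C^1$ density $w$ with $1/2\le w\le2$ and $|w'|\le1$. Write $\mathbb E_\nu$ for the expectation over independent $y_1,\dots,y_k\sim\nu$. The *summed marginal* of a function $F$ is

$$g_F(s)=\sum_{i=1}^k\big(\mathbb E_\nu[F\mid y_i=s]-\mathbb E_\nu F\big).$$

Viewed as functions of their own variables $y_i$, the summands are projections of $F$ onto mutually orthogonal subspaces. Thus, if $|F|\le1$, the Bessel and Cauchy–Schwarz inequalities give

$$\|g_F\|_{L^2(\nu)}\le\sqrt k.\tag{A1}$$

A *transition amplitude of duration $\lambda$* is a function $F(y)=\langle\phi|T(y)|\psi\rangle$, where $\phi,\psi$ are unit vectors in a finite-dimensional space and $T(y)$ is the evolution for time $\lambda$ under

$$G+\sum_iy_i(A_i+A_i^\dagger),\qquad\|A_i\|\le1,\qquad A_i^\dagger A_j=0\quad(i\ne j).\tag{A2}$$

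The operators $G=G^\dagger$ and $A_i$ are independent of $y$ and piecewise constant in time. Finitely many fixed unitaries may be inserted. Such an $F$ is entire, and $|F|\le1$ for real $y$. Durations add under products and can be increased by idling.

**Lemma 1** (Linearization). *Let $f$ be an $L$-upload model on the non-negative domain with $L\le d^2$. Let $\omega\in\mathbb R^d$ and $F_0(y)=f(2\pi y)e^{2\pi i\omega\cdot y}$. There is a transition amplitude $F$ of duration $O(L\log d/\sqrt d+\|\omega\|)$ such that, for every admissible $\nu$, we have $\sup_{[0,1]}|g_F-g_{F_0}|\le1$ and*

$$\int s\,g_F'(s)\,d\nu=2\pi i\,\sigma\Big(\int s\,d\nu\Big)\,\mathbb E_\nu F_0+O(1+\|\omega\|).\tag{A3}$$

*Proof.* Let $H=\sum_iy_i(|i\rangle\langle\varnothing|+|\varnothing\rangle\langle i|)$. Evolution under $\pm H$, with or without a control, has the form (A2). The non-zero eigenvalues of $H$ are $\pm\|y\|$, and $\mathcal A$ reverses the sign of the negative eigenvector.

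Suppose that $y\in[0,1]^d$ and $\|y\|\ge\sqrt d/3$. Run $O(\log d)$ constant-precision phase estimations of $e^{-iH/\sqrt d}$, flip the sign according to a majority vote, and uncompute. This implements $\mathcal A$ within $d^{-5}$ in time $O(\log d/\sqrt d)$. Make this replacement for all $2L$ uploads in Eq. (2), and dilate $O$ to a unitary.

For the plane wave with $\omega\ne0$, put $|+\rangle=(|\varnothing\rangle+\sum_i\omega_i|i\rangle/\|\omega\|)/\sqrt2$. Then $\langle+|e^{2\pi i\|\omega\|H/N}|+\rangle^N$ has duration $2\pi\|\omega\|$, and it tends to $e^{2\pi i\omega\cdot y}$ uniformly on the cube as $N\to\infty$.

The product of the two constructions is an $F$ with $|F-F_0|\le d^{-2}$ whenever $\|y\|\ge\sqrt d/3$. Since $\int s^2d\nu\ge1/6$, Hoeffding's inequality shows that this condition fails with probability at most $e^{-cd}$, even with one coordinate fixed. Hence $\sup|g_F-g_{F_0}|\le1$.

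The model is constant along rays, so $y\cdot\nabla F_0=2\pi i(\omega\cdot y)F_0$. The gradient has at most a $1/\|y\|$ singularity, so we may differentiate under the expectation and obtain

$$\int s\,g_{F_0}'\,d\nu=\mathbb E_\nu[y\cdot\nabla F_0]=2\pi i\,\mathbb E_\nu[(\omega\cdot y)F_0].$$

Replacing $\omega\cdot y$ by its mean costs $O(\|\omega\|)$. Finally, integration by parts gives $|\int sh'd\nu|\le5\sup|h|$, which we apply to $h=g_F-g_{F_0}$. ∎

**Lemma 2** (The summed marginal is nearly a polynomial). *Let $F$ be a transition amplitude of duration $\lambda$ in $k$ variables, let $\nu$ be admissible, and let $r\ge1$. Let $p$ be the $L^2(\nu)$ projection of $g_F$ onto polynomials of degree at most $2r$, and put $h=g_F-p$. Then*

$$\|h\|_{L^2(\nu)}+\Big|\int s\,h'(s)\,d\nu\Big|\le C^r\eta,\qquad\text{where }\ \eta=2\lambda^{2-2^{-r}}k^{2^{-r-1}}.\tag{A4}$$

*Proof.* Let $e_0=1,e_1,\dots$ be the orthonormal polynomials of $\nu$, and let $J$ be multiplication by $s$. Then

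$$Je_a=\gamma_{a+1}e_{a+1}+\beta_ae_a+\gamma_ae_{a-1},\qquad\gamma_0=0.$$

Since $0\le J\le1$, we have $0\le\beta_a\le1$ and $\gamma_a\le1/2$. For $a\ge1$, the coefficient $\gamma_a$ is the ratio of the least norms of monic polynomials of degrees $a$ and $a-1$. For Lebesgue measure it equals $a/(2\sqrt{4a^2-1})>1/4$. Admissibility changes each norm by a factor of at most $\sqrt2$, so $\gamma_a\ge1/8$.

**Occupation numbers.** Adjoin the register $L^2(\nu)^{\otimes k}$, and replace $y_i$ in (A2) by $J^{(i)}$, the copy of $J$ on factor $i$. Let $\Psi_t$ evolve forwards from $e_0^{\otimes k}\otimes\psi$ at time $0$. Let $\Phi_t$ evolve backwards from $e_0^{\otimes k}\otimes\phi$ at time $\lambda$.

Let $Q_j$ project onto the closed span of $\{e_a:a\ge j\}$, and put $N_j=\sum_iQ_j^{(i)}$. Let $n_j$ be the largest expectation of $N_j$ in any $\Psi_t$ or $\Phi_t$. The $A_i$ have orthogonal ranges, so every bounded operator $X$ with $X=XQ_j$ satisfies

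$$\Big\|\sum_iX^{(i)}A_i\Psi_t\Big\|^2\le\sum_i\|X^{(i)}\Psi_t\|^2\le\|X\|^2n_j,\tag{A5}$$

and likewise for $\Phi_t$.

Take $X=i[J,Q_{j+1}]$. This operator is Hermitian, is supported on $e_j$ and $e_{j+1}$, and has norm at most $1/2$. Both $G$ and the inserted unitaries commute with $N_{j+1}$. Therefore

$$\Big|\frac d{dt}\langle\Psi_t|N_{j+1}|\Psi_t\rangle\Big|=2\Big|\operatorname{Re}\Big\langle\Psi_t,\sum_iX^{(i)}A_i\Psi_t\Big\rangle\Big|\le\sqrt{n_j},$$

and the same holds for $\Phi_t$. Hence $n_{j+1}\le\lambda\sqrt{n_j}$. Starting from $n_0=k$, we obtain $2\lambda\sqrt{n_r}\le\eta$.

**Perturbing the Jacobi matrix.** For a bounded operator $\Delta$ and an entire function $g$, define

$$D_\Delta(g)=\frac d{d\tau}\langle e_0|g(J+\tau\Delta)|e_0\rangle\Big|_{\tau=0}.$$

Replace $J$ by $J+\tau\Delta$ on every factor, and differentiate the transition amplitude between $e_0^{\otimes k}\otimes\psi$ and $e_0^{\otimes k}\otimes\phi$. The product rule, applied to each monomial of $F$, shows that the derivative is $D_\Delta(g_F)$. Duhamel's formula then gives

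$$D_\Delta(g_F)=-i\int_0^\lambda\Big\langle\Phi_t,\sum_i\Delta^{(i)}(A_i+A_i^\dagger)\Psi_t\Big\rangle\,dt.$$

Suppose that $\Delta=Q_r\Delta Q_r$. Apply (A5) to $\Psi_t$ for the terms with $A_i$, and to $\Phi_t$ with $X=\Delta^\dagger$ for the terms with $A_i^\dagger$. This gives $|D_\Delta(g_F)|\le\eta\|\Delta\|$.

Moreover, $D_\Delta(p)$ is a combination of terms $\langle e_0|J^a\Delta J^b|e_0\rangle$ with $a+b\le2r-1$. Each of these vanishes, because $\min(a,b)<r$. Thus

$$|D_\Delta(h)|\le\eta\|\Delta\|\qquad\text{whenever }\Delta=Q_r\Delta Q_r.\tag{A6}$$

**Recovering $h$.** Put $h_a=\int he_a\,d\nu$, which is zero for $a\le2r$. Checking on monomials shows that

$$K_{ab}:=D_{|e_a\rangle\langle e_b|}(h)=\iint\frac{h(s)-h(t)}{s-t}\,e_a(s)e_b(t)\,d\nu(s)\,d\nu(t).$$

Multiplying the kernel by $s-t$ gives the recurrence

$$\gamma_{a+1}K_{a+1,b}+\gamma_aK_{a-1,b}+(\beta_a-\beta_b)K_{ab}-\gamma_{b+1}K_{a,b+1}-\gamma_bK_{a,b-1}=h_a\delta_{b0}-h_b\delta_{a0}.\tag{A7}$$

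Taking $\Delta=|\xi\rangle\langle e_b|$ in (A6), with $\xi$ in the range of $Q_r$, gives $\sum_{a\ge r}|K_{ab}|^2\le\eta^2$ for every $b\ge r$.

For $0\le b\le r+1$, let $m_b$ be the $\ell^2$ norm of $(K_{ab})_{a\ge\max(r,2r-b)}$. Then $m_r,m_{r+1}\le\eta$. For $1\le b\le r$ and $a\ge2r-b+1$, the right side of (A7) vanishes. Solving for $K_{a,b-1}$ gives $m_{b-1}\le16m_b+4m_{b+1}$, so every $m_b$ is at most $20^r\eta$. Equation (A7) with $b=0$ and $a>2r$ now gives

$$\|h\|_{L^2(\nu)}\le2m_0+m_1/2\le3\cdot20^r\eta.$$

We have also shown that every entry in the rows $a=2r$ and $a=2r+1$ has modulus at most $20^r\eta$. For $1\le a\le2r$, the right side of (A7) vanishes for all $b$. Solving successively for $K_{a-1,b}$ bounds all entries in the earlier rows by $20^{3r}\eta$. Finally,

$$\int sh'\,d\nu=D_J(h)=D_{Q_rJQ_r}(h)+\sum_{a<r}\big(\beta_aK_{aa}+2\gamma_{a+1}K_{a,a+1}\big),$$

which has modulus at most $(1+2r\cdot20^{3r})\eta$. ∎

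**Lemma 3** (Boundary estimate). *On the non-negative domain, let $L\le d^2$ and let $\omega\in\mathbb R^d$ satisfy $\|\omega\|\le d\log^2d$. For an absolute constant $A$, every $L$-upload model satisfies*

$$|\sigma|\,|c_\omega|\le\big(L+\sqrt d\,\|\omega\|+d^{3/4}\big)^{2/3}\log^Ad.\tag{A8}$$

*Proof.* Let $\nu$ be Lebesgue measure. If $h$ has mean zero, then $\int_0^1sh'=h(1)$. Take $F$ from Lemma 1, idling if necessary so that its duration satisfies $d^{1/4}\le\lambda\le d^2$. Then (A3) reads

$$g_F(1)=i\pi\sigma c_\omega+O(1+\|\omega\|).\tag{A9}$$

We bound $g_F(1)$ by applying Lemma 2 in a layer of width $\delta=d^{1/3}\lambda^{-4/3}\le1$.

Condition on the set $S=\{i:y_i\ge1-\delta\}$ and on all coordinates outside $S$. The variables $z_i=(y_i-1+\delta)/\delta$, for $i\in S$, are independent and uniform on $[0,1]$. Absorb the fixed terms of (A2) into $G$ and rescale time. As a function of the $z_i$, $F$ is then a transition amplitude of duration $\delta\lambda$ in at most $d$ variables.

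Each index lies in $S$ with probability $\delta$. The summed marginal of the restricted function, averaged over the conditioning, is therefore $\delta\,\tilde g(z)$ plus a constant, where $\tilde g(z)=g_F(1-\delta+\delta z)$.

Let $\tilde p$ be the $L^2[0,1]$ projection of $\tilde g$ onto polynomials of degree at most $2r$. The map $\tilde g\mapsto\tilde g(1)-\tilde p(1)$ is linear and vanishes on constants. Averaging (A4) over the conditioning thus gives

$$\delta\,|\tilde g(1)-\tilde p(1)|\le2C^r(\delta\lambda)^{2-2^{-r}}d^{2^{-r-1}}.$$

Choose $r=\lceil\log_2\log_2d\rceil$. Then $d^{2^{-r}}\le2$, and $C^r$ is polylogarithmic in $d$. Since $\delta\lambda\ge1/d$, the right side is $\tilde O(\delta^2\lambda^2)$.

The orthonormal Legendre polynomials on $[0,1]$ satisfy $e_a(1)^2=2a+1$. Together with (A1), this gives $|\tilde p(1)|\le(2r+1)\|\tilde g\|_2\le(2r+1)\sqrt{d/\delta}$. Hence

$$|g_F(1)|=\tilde O\big(\sqrt{d/\delta}+\delta\lambda^2\big)=\tilde O\big((\sqrt d\,\lambda)^{2/3}\big).$$

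Now $\sqrt d\,\lambda=\tilde O(L+\sqrt d\|\omega\|+d^{3/4})$. The error in (A9) is absorbed, because $\|\omega\|\le(\sqrt d\|\omega\|)^{2/3}\log d$. ∎

### 2. A lemma for the upper bounds

We use three standard tools. A *phase gate* about a subspace multiplies that subspace by a chosen phase and fixes its orthogonal complement.

- **Singular value transformation** [16]. Given a block encoding of a matrix whose non-zero singular values are at least $\gamma$, a controlled phase gate about its kernel can be implemented within error $\xi$ using $O(\gamma^{-1}\log(1/\xi))$ calls.
- **Fixed-point amplification** [17]. If $|\langle\Psi|\Psi'\rangle|\ge1/2$, then $O(\log(1/\xi))$ phase gates about these two states map $\Psi$ to $\Psi'$, up to a global phase and error $\xi$.
- **Amplitude estimation** [18]. Suppose that a known observable has spectrum in an interval of length $W$. Its mean in $\Psi$ can be estimated within $\zeta$, with probability at least $8/\pi^2$, from one copy of $\Psi$ and $O(1+W/\zeta)$ controlled reflections about $\Psi$.

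In particular, the Hadamard test and amplitude estimation give, with probability $1-d^{-2}$, a number $\hat t$ with

$$|\hat t-\omega\cdot u|\le\frac1{\sqrt d\log d},\qquad\text{using }\tilde O(1+\sqrt d\,\|\omega\|)\text{ uploads}.\tag{A10}$$

We always clip an estimate $\hat N$ of $\|x\|$ to $[0,2\pi\sqrt d]$. Then (A10) implies

$$\hat N\hat t-\omega\cdot x=(\omega\cdot x)\Big(\frac{\hat N}{\|x\|}-1\Big)+O(1/\log d).\tag{A11}$$

The next lemma combines preconditioning [19], state preparation along a path [20], and mean estimation from reflections [21].

**Lemma 4** (Estimation with product states). *Fix $r\ge1$. Let $s>0$ and the functions $a_0=1,a_1,\dots,a_r$ be known, and put $z_i=su_i$. For $1\le j\le r$ and $t\in[0,1]$, define unit vectors in $\mathbb C^{r+1}$ by*

$$\psi_{j,t}(z)\propto\sum_{l<j}a_l(z)|l\rangle+t\,a_j(z)|j\rangle.$$

*Suppose that known numbers $R_j,V_j\in[1,d^3]$ satisfy the following two conditions.*

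*(i) $\sum_i|a_j(z_i)|^2\le V_j$.*

*(ii) For each $j$ and $t$ there is a known matrix $B(z)=B_0+zB_1$ with $s\|B_1\|\le R_j$. For every $i$, it satisfies $B(z_i)\psi_{j,t}(z_i)=0$, and $\|B(z_i)v\|\ge\|v\|$ for all $v\perp\psi_{j,t}(z_i)$.*

*Then $\tilde O(\sum_jR_j\sqrt{V_j})$ uploads suffice to estimate*

$$X=\sum_i\frac{|a_r(z_i)|^2}{\sum_{l=0}^r|a_l(z_i)|^2}$$

*within $1/\log d$, with probability $1-d^{-2}$.*

*Proof.* Let $\Psi_{j,t}=\bigotimes_i\psi_{j,t}(z_i)$. All subroutines are run with sufficiently small inverse-polynomial error, which costs only logarithmic factors.

**Phase gates.** Pad $B$ with zero rows to make it square, and write

$$\mathbf B=\sum_i|i\rangle\otimes B(z_i)^{(i)}=\mathbf B_0+\mathbf B_1,\qquad\mathbf B_1=\Big(\sum_i|i\rangle\langle i|\otimes sB_1^{(i)}\Big)\big(|x\rangle\otimes\mathbb 1\big).$$

Here $\mathbf B_0$ is known and $\|\mathbf B_1\|\le R_j$. By (ii), the kernel of $\mathbf B$ is spanned by $\Psi_{j,t}$, and the non-zero singular values are at least one.

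Put $T=(\mathbf B_0\mathbf B_0^\dagger+R_j^2)^{-1/2}$. Then $T\mathbf B_0$ is a known contraction, and $T\mathbf B_1$ is one upload followed by a known contraction. So $T\mathbf B/2$ has a block encoding that uses one controlled upload. Since $\mathbf B_0\mathbf B_0^\dagger\le2\mathbf B\mathbf B^\dagger+2R_j^2$, we have

$$\mathbf B^\dagger T^2\mathbf B\ge\mathbf B^\dagger\mathbf B\,\big(2\mathbf B^\dagger\mathbf B+3R_j^2\big)^{-1}.$$

Thus $T\mathbf B$ has the same kernel as $\mathbf B$, and its non-zero singular values are at least $1/(\sqrt5R_j)$. A phase gate about $\Psi_{j,t}$ therefore costs $\tilde O(R_j)$ uploads.

**Preparation.** The angle between $\psi_{j,t}(z)$ and $\psi_{j,t'}(z)$ is at most $|t-t'|\,|a_j(z)|$. By (i), it follows that

$$|\langle\Psi_{j,t}|\Psi_{j,t'}\rangle|\ge1-\tfrac12|t-t'|^2V_j.$$

So $\lceil\sqrt{V_j}\rceil$ fixed-point amplifications take $\Psi_{j,0}$ to $\Psi_{j,1}$. The state $\Psi_{1,0}$ is known, and $\Psi_{j,1}=\Psi_{j+1,0}$. Hence $\Psi_{r,1}$ can be prepared within the stated budget.

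**Estimation.** In $\Psi_{r,1}$, the number of factors found in level $r$ is a sum of independent Bernoulli variables with mean $X\le V_r$. By Bernstein's inequality, it lies within $W=C\sqrt{V_r}\log d$ of $X$ with probability $1-d^{-10}$.

Measure this number on one copy, and clip the observable to the interval of radius $2W$ around the outcome. Except with probability $d^{-10}$, clipping changes the mean by at most $d^{-9}$. Amplitude estimation on a fresh copy now needs $\tilde O(\sqrt{V_r})$ reflections. Taking the median of $O(\log d)$ repetitions gives the stated success probability. ∎

### 3. Proof of Theorem 1

Let $\rho=\|x\|_\infty/x_{\max}$ and $\xi=x/\rho$. The variable $\rho$ has density $d\,\rho^{d-1}$ on $[0,1]$ and is independent of $\xi$, while $f$ depends only on $\xi$. Integration by parts gives $|\mathbb Ee^{it\rho}|\le2d/|t|$. Since $|\omega\cdot\xi|\ge|\omega\cdot x|$, conditioning on $\xi$ and applying Cauchy–Schwarz gives

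$$|c_\omega|^2\le\mathbb E|f|^2\cdot\mathbb E\min\Big\{1,\frac{4d^2}{(\omega\cdot x)^2}\Big\}.$$

The function $\min\{1,4d^2/t^2\}$ has integral $8d$. The density of $\omega\cdot x$ is log-concave, so it is bounded by the reciprocal of its standard deviation [22]. The last expectation is therefore $O(d/\|\omega\|)$.

If $\sigma\ne0$, the density is also symmetric and unimodal about $\pi\sigma$. It is thus at most $1/(\pi|\sigma|)$ on $|t|\le\pi|\sigma|/2$. Outside this interval, $\min\{1,4d^2/t^2\}\le4d/(\pi|\sigma|)$. So the expectation is also $O(d/|\sigma|)$, which proves the first claim.

The second claim follows by minimizing $1-2|c_\omega|+\mathbb E|f|^2$ subject to the first. ∎

### 4. Proof of Theorem 2

**Upper bound.** The coordinates of $y=x/x_{\max}$ are uniform on $[\ell,1]$, with $\ell=0$ or $\ell=-1$. Fix a small constant $c_0$. With probability $1-e^{-cd}$, the norm $\|y\|$ lies in $I=\sqrt{d/3}\,[1-c_0,1+c_0]$.

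For a trial value $s\in I$, put $\theta=s/\|y\|$. Then $z_i=su_i=\theta y_i$ and $|\theta-1|\le3c_0$. We show how to determine the sign of $\theta-1$ whenever $|\theta-1|\ge\epsilon$.

For a large constant $C_1$, assume $\epsilon\ge C_1\log d/d$ and set $\delta=d\epsilon^2/(C_1\log d)$. Then $\epsilon\le\delta\le1/\log d$ and $d\delta\ge\log d$. Define

$$Y(\theta)=\sum_i\frac{\delta^2}{(\theta y_i-1)^2+\delta^2}.$$

For fixed $\theta$, the mean of $Y(\theta)$ is

$$m(\theta)=\frac{d\delta}{(1-\ell)\theta}\Big[\arctan\frac{\theta-1}\delta+\arctan\frac{1-\theta\ell}\delta\Big]\le4d\delta.$$

Consequently,

$$m(\theta)-m(1)=\frac{d\delta}{1-\ell}\Big[\arctan\frac{\theta-1}\delta+O(|\theta-1|)\Big].$$

We have $|\arctan t|\ge\frac\pi4\min(1,|t|)$. For small $c_0$ and large $d$, the difference therefore has the sign of $\theta-1$ and modulus at least $\frac d4\min(\delta,|\theta-1|)$.

The summands of $Y$ lie in $[0,1]$, and $Y$ is $d^2$-Lipschitz in $\theta$. Apply Bernstein's inequality on a grid of spacing $d^{-2}$. With probability $1-d^{-2}$,

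$$\sup_{|\theta-1|\le3c_0}|Y(\theta)-m(\theta)|\le C\sqrt{d\delta\log d}\le\frac{d\epsilon}{16},$$

provided $C_1$ is large. This bound is uniform, so it applies to our input-dependent $\theta$. It now suffices to estimate $Y(\theta)$ within $d\epsilon/16$ and compare the result with the known number $m(1)$.

Apply Lemma 4 with $r=1$, $q=1/(d\epsilon)\le1/2$, and

$$a_1(z)=\frac{\sqrt q\,\delta}{z-1+i\sqrt{1-q}\,\delta},\qquad B(z)=\frac{\sqrt2}\delta\Big(-t\sqrt q\,\delta,\ \ z-1+i\sqrt{1-q}\,\delta\Big).$$

The row vector $B(z)$ annihilates $(1,ta_1(z))^T$ and has norm at least one. We have $X=qY(\theta)$, so the accuracy given by the lemma is sufficient. Also, $\sum_i|a_1(z_i)|^2\le2qY(\theta)\le10\delta/\epsilon$. We may thus take $R_1=\sqrt{2d}/\delta$ and $V_1=10\delta/\epsilon$. One comparison costs

$$\tilde O\Big(\sqrt{d/(\delta\epsilon)}\Big)=\tilde O(\epsilon^{-3/2})$$

uploads.

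Now bisect $I$. A comparison can be wrong only if $|\theta-1|<\epsilon$, apart from the failure probabilities above. The lower endpoint therefore stays below $(1+\epsilon)\|y\|$, and the upper endpoint stays above $(1-\epsilon)\|y\|$. After $O(\log d)$ comparisons, the relative error is at most $2\epsilon$. Running the procedure with $\epsilon/2$ proves (a).

**Lower bound.** Suppose that an estimator uses $L$ uploads, where we may assume $L\le d^{3/2}$. Take $\omega=(1,\dots,1)/(200\epsilon d)$, so that $\sigma=\sqrt d\|\omega\|=1/(200\epsilon)$.

Combine the estimator with (A10) and output $e^{-i\hat N\hat t}$. This is a model with $L+\tilde O(\sigma)$ uploads. Since $|\omega\cdot x|\le2\pi\sigma$, Eq. (A11) shows that its phase error is at most $0.04$ with probability at least $2/3-o(1)$. Hence $\operatorname{Re}c_\omega\ge1/4$.

Lemma 3 now gives $\sigma^{3/2}=\tilde O(L+\sigma+d^{3/4})$. If $\epsilon\le d^{-1/2}\log^{-C}d$ with $C$ large, the last two terms are negligible. This proves (b). ∎

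### 5. Proof of Theorem 3

**Lower bound.** We first show, on either domain, that

$$|c_\omega|\le C\Big(\frac L{\sqrt d\,\|\omega\|}\Big)^{2/3}.\tag{A12}$$

Use the coordinates $y=x/2\pi$, which range over a unit cube. Equation (1) gives $\|\mathcal A(x)-\mathcal A(x')\|\le3\|u-u'\|$. Changing the uploads one at a time, as in the hybrid argument [23], gives $\|\nabla f\|\le CL/\|y\|$.

The volume bound $\Pr(\|y\|\le t\sqrt d)\le(Ct)^d$ implies $\mathbb E\|y\|^{-4}=O(d^{-2})$. Put $h=f-\mathbb Ef$. The Poincaré inequality on the cube then gives

$$\mathbb E|h|^2\le\mathbb E\|\nabla f\|^2\le CL^2/d.$$

Let $e(y)=e^{2\pi i\omega\cdot y}$ and $v=\omega/\|\omega\|$. Since $\omega$ is a non-zero integer vector, $c_\omega=\mathbb E[he]$.

For $0<\delta\le1/2$, let $\chi$ vanish at the endpoints of the coordinate interval, rise linearly to one over a distance $\delta$ from each endpoint, and equal one in between. Then $\int(1-\chi)=\delta$, $\int\chi'=0$ and $\int\chi'^2=2/\delta$. The identity $\sum_jv_j\mathbb E\,\partial_j[\chi(y_j)he]=0$ reads

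$$2\pi i\|\omega\|\,\mathbb E\Big[he\sum_jv_j^2\chi(y_j)\Big]=-\mathbb E\Big[he\sum_jv_j\chi'(y_j)\Big]-\mathbb E\Big[e\sum_jv_j\chi(y_j)\,\partial_jf\Big].$$

The expectation on the left is within $2\delta$ of $c_\omega$. By Cauchy–Schwarz, the right side is $O(L/\sqrt{d\delta})$. Optimizing $\delta$ gives (A12).

By Theorem 1, we may assume $M\le d\log^2d$, and then $L\le d^2$. With $A$ from Lemma 3, put $B=\frac32(A+1)$. Suppose that $L\le\Lambda\log^{-B-2}d$.

If $\sqrt d\|\omega\|\ge\Lambda\log^{-B}d$, then (A12) proves the claim.

Otherwise the domain is non-negative, and $\Lambda\le2|\sigma|^{3/2}$. Both $L$ and $\sqrt d\|\omega\|$ are then at most $2|\sigma|^{3/2}\log^{-B}d$. Integrality gives $\|\omega\|^2\ge|\sigma|$, so $\sqrt d\le2|\sigma|\log^{-B}d$. All three terms inside the parentheses in (A8) are therefore $O(|\sigma|^{3/2}\log^{-B}d)$. Hence $|c_\omega|=O(1/\log d)$.

**Upper bound.** We output $e^{-i\hat N\hat t}$, with $\hat t$ from (A10). Let $C$ be the constant in Theorem 2.

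If $M<C\sqrt d/\log d$, take the constant estimate $\hat N=x_{\max}\sqrt{d/3}$. It satisfies $\mathbb E(\hat N/\|x\|-1)^2=O(1/d)$.

Otherwise, obtain $\hat N$ from Theorem 2(a) with $\epsilon=C/(M\log d)$. This is in the allowed range, because $M\le d/\log^2d$. The cost is $\tilde O(M^{3/2})$, which is $\tilde O(\Lambda)$ because $\|\omega\|\le d$.

In both cases we use $\mathbb E(\omega\cdot x)^2\le\pi^2M^2$ in (A11). Outside an event of probability $O(1/d)$, the phase error has mean absolute value $O(1/\log d)$. Jensen's inequality and $|e^{ia}-e^{ib}|^2\le2|a-b|$ complete the proof. ∎

### 6. Proof of Theorem 4

Constants in this subsection may depend on $r$. Let $e_a$ be the orthonormal Legendre polynomials on $[0,1]$, and put

$$\kappa=\sum_{a=1}^{2r}e_a(1)\,e_a,\qquad\mathcal I=\int_0^1\kappa^2=4r(r+1),\qquad v=\frac{\pi^2\mu^2}{\mathcal I}.$$

Then $\int_0^1\kappa=0$. Every polynomial $p$ of degree at most $2r$ satisfies

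$$\int_0^1\kappa\,p=p(1)-\int_0^1p=\int_0^1s\,p'(s)\,ds.\tag{A13}$$

We also use the identity $(1-\alpha_j)(2-2^{1-j})=1/2$, which holds for all $j\ge1$.

**Lower bound.** Take any sequence of models with $\lfloor d^\alpha\rfloor$ uploads, and let $F_0,F$ be as in Lemma 1. For $t\in\mathbb C$, define

$$\varphi(t)=\mathbb E\Big[F_0(y)\prod_i\Big(1+\frac{t\,\kappa(y_i)}{\sqrt d}\Big)\Big].$$

This is a polynomial in $t$ with $\varphi(0)=c_\omega$. By Cauchy–Schwarz,

$$|\varphi(t)|\le(\mathbb E|f|^2)^{1/2}\,e^{\mathcal I|t|^2/2}.\tag{A14}$$

Now restrict $t$ to a bounded real interval. All the following estimates are uniform on that interval. For large $d$, the measure $\nu$ with density $1+t\kappa/\sqrt d$ is admissible, and

$$\varphi(t)=\mathbb E_\nu F_0,\qquad\sqrt d\,\varphi'(t)=\int_0^1\kappa\,g_{F_0}\,ds.$$

The duration of $F$ is $\tilde O(d^{\alpha-1/2})$. Since $\alpha<\alpha_{r+1}$, Lemma 2 applies with

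$$\eta=\tilde O\big(d^{\,1-(1-\alpha)(2-2^{-r})}\big)=o(\sqrt d).$$

Let $p$ be the polynomial in that lemma. Its degree is bounded, so (A1) gives $\sup_{[0,1]}|p'|=O(\sqrt d)$. Write $\approx$ for equality up to $o(\sqrt d)$. Then

$$\sqrt d\,\varphi'(t)\approx\int_0^1\kappa p\,ds=\int_0^1sp'\,ds\approx\int sp'\,d\nu\approx\int sg_F'\,d\nu\approx i\pi\mu\sqrt d\,\varphi(t).$$

The five steps use, in order, Lemmas 1 and 2, Eq. (A13), the form of the density of $\nu$, Lemma 2, and Eq. (A3).

Integrating this differential equation shows that $\varphi(t)-c_\omega e^{i\pi\mu t}\to0$ for every real $t$. By (A14), these entire functions are bounded on compact sets, uniformly in $d$. Vitali's theorem therefore extends the convergence to every complex $t$.

Take $t=-i\pi\mu/\mathcal I$ in (A14). This gives

$$|c_\omega|\le e^{-v/2}(\mathbb E|f|^2)^{1/2}+o(1).$$

Hence $1-2|c_\omega|+\mathbb E|f|^2\ge1-e^{-v}-o(1)$.

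**Upper bound.** Put $y=x/2\pi$, $s=\sqrt{d/3}$ and $\theta=s/\|y\|=1+\tau/\sqrt d$. By the central limit theorem, $\tau$ is bounded in probability. In particular, $z_i=\theta y_i\in[0,2]$ for all $i$, with probability tending to one.

Set $\varrho=d^{\alpha_r-1}$ and $p_j=\varrho^{\,2-2^{1-j}}$. Then

$$p_0=1,\qquad p_j=\varrho\sqrt{p_{j-1}},\qquad p_r=d^{-1/2}.$$

The ratios $p_j/p_{j-1}$ increase with $j$, and each tends to zero as $d\to\infty$.

For a fixed $b\in[0,1]$, apply Lemma 4 with $a_j(z)=\sqrt{p_j}\,(z-b)^j$ and

$$B(z)=2\sum_{l=1}^r|l\rangle\Big(\langle l|-t_l\sqrt{p_l/p_{l-1}}\,(z-b)\,\langle l-1|\Big).$$

Here $t_l=1$ for $l<j$, $t_j=t$, and $t_l=0$ for $l>j$. This matrix annihilates $\psi_{j,t}(z)$. It differs by $o(1)$ from twice a projector of rank $r$, so condition (ii) holds. We may take $R_j=2\sqrt{dp_j/p_{j-1}}$ and $V_j=4^jdp_j$, which gives $R_j\sqrt{V_j}=O(d\varrho)=O(d^{\alpha_r})$.

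With $\tilde O(d^{\alpha_r})$ uploads we therefore obtain $X=d^{-1/2}\sum_ih_d(\theta y_i)$ within $1/\log d$, where

$$h_d(z)=\frac{(z-b)^{2r}}{\sum_{l=0}^rp_l(z-b)^{2l}}.$$

As $d\to\infty$, this function converges in $C^2[0,2]$ to $h(z)=(z-b)^{2r}$.

Write $Z(h)=d^{-1/2}\sum_i\big(h(y_i)-\int_0^1h\big)$, and let $o_P(1)$ denote a quantity that tends to zero in probability. Taylor's theorem and the law of large numbers give

$$X-\sqrt d\int_0^1h_d=Z(h)+\tau\int_0^1z\,h'(z)\,dz+o_P(1).\tag{A15}$$

The functions $(z-b)^{2r}$ for $2r+1$ distinct values of $b$ span the polynomials of degree at most $2r$. A fixed linear combination of our estimates thus yields the right side of (A15) with $h=\kappa/\mathcal I$. By (A13), this combination is

$$\hat\tau=\tau+Z(\kappa)/\mathcal I+o_P(1).$$

Take $\hat N=2\pi s/(1+\hat\tau/\sqrt d)$, and take $\hat t$ from (A10), which costs $\tilde O(\sqrt d)$ uploads. Since $\omega\cdot x/\sqrt d\to\pi\mu$ in probability, Eq. (A11) gives

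$$\hat N\hat t-\omega\cdot x=-\pi\mu\,Z(\kappa)/\mathcal I+o_P(1).$$

This converges in distribution to a centered Gaussian of variance $v$.

Finally, output $e^{-v/2}e^{-i\hat N\hat t}$. The resulting model has $\mathbb E|f|^2\le e^{-v}$ and $c_\omega\to e^{-v}$, so its error is at most $1-e^{-v}+o(1)$. It uses $\tilde O(d^{\alpha_r})$ uploads, which is fewer than $d^\alpha$ for large $d$. ∎
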